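# Prescribed Divergence of Spectral Fourier Series in Transformations of Long-Memory Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vidril recently constructed a long-memory Gaussian sequence whose spectral density has an almost everywhere divergent Fourier series. We study how this behaviour passes to the transformed sequences $G(X_t)$. Given any nonempty set $A$ of positive integers, we construct a purely nondeterministic long-memory Gaussian sequence with the following property. If the Hermite expansion of a square-integrable function $G$ contains an order from $A$, the Fourier series of the spectral density of $G(X_t)$ diverges unboundedly at every nonzero frequency. Otherwise it converges almost everywhere, and at every nonzero frequency when $A$ is finite or $G$ is a polynomial. If divergence is only required almost everywhere, the autocovariances can also be made asymptotic to $ch^{2d-1}$, provided that $k(1-2d)<1/2$ for all $k\in A$. No order with $k(1-2d)>1/2$ can then be prescribed.

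## 1 Introduction

Instantaneous transformations of Gaussian sequences have been a basic source of long-memory models since the work of Taqqu [Taq79] and of Dobrushin and Major [DM79]. Squares, absolute values, exponentials and signs are familiar examples. Their second-order structure is explicit. If $(X_t)$ has autocorrelations $\rho(h)$ and spectral density $f$, its $k$-th Hermite transform has autocorrelations $\rho(h)^k$, and its normalized spectral density is the convolution power $f^{*k}$ [PT17].

Under long memory, a spectral density need not be the sum of its Fourier series. Vidril [Vid26] showed this by adapting the Hardy–Rogosinski version of Kolmogorov's example [Kol23]. The result is a purely nondeterministic Gaussian sequence for which the series diverges almost everywhere. That article also raises the possibility of divergence everywhere, and asks whether regularly varying autocovariances force convergence.

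Much is known about the divergence of a single Fourier series. Kolmogorov obtained divergence at every point [Kol26], and Galstyan did so with rapidly decreasing coefficients [Gal85]. The role of integrability is studied in [Kon00] and in the recent preprints [Ope26, Gab26]. These results concern one function at a time, whereas a Gaussian process comes with the whole family $f,f^{*2},f^{*3},\dots$

Since convolution is a smoothing operation, one might hope that a Fourier representation, once available for the process, remains available for its transforms. In this article, we show that there is no such rule. For every nonempty set $A$ of positive integers, there is an even, positive, integrable $f$ such that the Fourier series of $f^{*k}$ diverges at every nonzero frequency when $k\in A$, and converges at every nonzero frequency when $k\notin A$. We are not aware of an earlier example even for $A=\{2\}$.

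We also find which sets $A$ are compatible with a power law $\rho(h)\sim ch^{2d-1}$, with divergence now meant almost everywhere. Any set of orders below $1/(2-4d)$ can occur, and no order above it can. The case of an order equal to this bound is not settled here.

The construction uses Kolmogorov's theorem as a black box and borrows three further ideas. The first is the classical fact that measures on transversal curves have a smooth convolution. The second is the flatness of convolution powers of random discrete measures, used by Körner [Kör08] and by Chen and Seeger [CS17] to extend a theorem of Saeki [Sae80]. The third is the existence of sets with one large projection and many null ones [Fal86]. Our task is to combine them so that exactly one convolution power retains Kolmogorov's large partial sums.

Section 2 states the results, and Section 3 constructs the processes. Section 4 shows that several restrictions in the statements are necessary. The proofs of the lemmas are collected in Appendix A.

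## 2 Processes with Prescribed Divergent Orders

Let $m$ be the Lebesgue measure on $\mathbb T=\mathbb R/2\pi\mathbb Z$, normalized to have mass one. Densities, Fourier coefficients and convolutions are taken with respect to $m$. A *standard Gaussian sequence* is a stationary, real, centered Gaussian sequence with unit variance. If it has a spectral density $f$, its autocorrelations are $\rho(h)=\hat f(h)$. Spectral densities are even, so the nonzero frequencies are represented by $(0,\pi]$.

**Definition 2.1.** A *transformation* is a real function $G$ with $0<\operatorname{Var}G(Z)<\infty$ for a standard normal variable $Z$. Its set of *Hermite orders* is
$$\mathcal H(G)=\{j\ge1:\ \mathbb E[G(Z)H_j(Z)]\neq0\},$$
where $H_j$ is the $j$-th Hermite polynomial.

We always rescale $G$ to have unit variance. By Mehler's formula, $(G(X_t))$ then has spectral density
$$f_G=\sum_{j\ge1}c_jf^{*j},\qquad c_j=\frac{\mathbb E[G(Z)H_j(Z)]^2}{j!},\qquad\sum_{j\ge1}c_j=1.\tag{2.1}$$
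A Fourier series *diverges unboundedly* at $\theta$ if its symmetric partial sums at $\theta$ are unbounded.

**Theorem 2.2.** *Let $A$ be a nonempty set of positive integers. There is a standard Gaussian sequence with spectral density $f\ge1/4$ such that the following holds for every transformation $G$.*

1. *If $\mathcal H(G)$ meets $A$, the Fourier series of $f_G$ diverges unboundedly at every point of $(0,\pi]$.*
2. *If $\mathcal H(G)$ does not meet $A$, this series converges almost everywhere. It converges at every point of $(0,\pi]$ if, in addition, $A$ is finite or $G$ is a polynomial.*

**Theorem 2.3.** *Let $d\in(0,1/2)$, and let $A$ be a nonempty set of positive integers with $k(1-2d)<1/2$ for all $k\in A$. There is a standard Gaussian sequence with spectral density $f\ge1/4$ and*
$$\rho(h)\sim\tfrac14h^{2d-1}\qquad(h\to+\infty)$$
*such that the following holds for every transformation $G$.*

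1. *If $\mathcal H(G)$ meets $A$, the Fourier series of $f_G$ diverges unboundedly almost everywhere.*
2. *If $\mathcal H(G)$ does not meet $A$, this series converges at every point of $(0,\pi]$.*

**Remark.** In both theorems $\log f$ is integrable, so the process is purely nondeterministic and mixing. It has long memory, since $\sum|\rho(h)|<\infty$ would make all these series converge. In the convergent cases, the sum is a version of $f_G$, by the Fejér–Lebesgue theorem.

**Examples.** In Theorem 2.2, the following statements hold at every nonzero frequency.

- For $A=\{2\}$, the series converges for $X_t$ and for all its odd transformations. It diverges for $X_t^2$, $|X_t|$ and $e^{X_t}$. An increasing change of scale can therefore destroy a Fourier representation.
- For $A=\{3\}$, it converges for $X_t$ and for all its even transformations, and diverges for $\operatorname{sign}(X_t)$.
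- For $A=\{1\}$, it diverges for $X_t$ and converges for every transformation of Hermite rank at least two.

## 3 Construction of the Processes

The spectral density will be a fixed function plus a sum of trigonometric polynomials with disjoint spectra, which we call blocks. Each block serves one order $k\in A$ and one short interval of frequencies.

**Notation 3.1.** We write
$$S_nF(\theta)=\sum_{|h|\le n}\hat F(h)e^{ih\theta},\qquad S^*F=\sup_n|S_nF|.$$
A *probability polynomial* is a non-negative trigonometric polynomial with constant term $1$. Given $k\ge1$, we put $J=(4k+5)(k+2)$. Given probability polynomials $\varphi_1,\dots,\varphi_k$, we put $\Pi=\varphi_1*\dots*\varphi_k$.

The first lemma gives $k$ factors whose convolution has large partial sums everywhere. These sums become bounded as soon as one factor is repeated.

**Lemma 3.2.** *For every $k\ge1$ there is a constant $C$ with the following property. For every $M>0$, there are probability polynomials $\varphi_1,\dots,\varphi_k$ such that $S^*\Pi\ge M$ on $\mathbb T$ and*
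$$\|S^*(\Pi*\varphi_l)\|_\infty\le C,\qquad\sum_h|\hat\varphi_l(h)|^J\le C\qquad(1\le l\le k).\tag{3.1}$$

The second lemma gives up part of the circle in exchange for small coefficients.

**Lemma 3.3.** *Let $k\ge1$ and $M,\sigma>0$. For all large even $T$, there are probability polynomials $\varphi_1,\dots,\varphi_k$ of degree at most $T^{k+\sigma}$ which satisfy (3.1) with $C=2$, together with*
$$m\{S^*\Pi\ge M\}\ge\tfrac1{16},\qquad\|S^*\Pi\|_\infty\le T^\sigma,\qquad|\hat\varphi_l(h)|\le T^{-1/2+\sigma}\quad(h\ne0).$$

We shall place rapidly oscillating copies of $\varphi_l$ near frequencies $\pm y_l$. The $k$-th convolution power then contains a copy of $\Pi$ near $y_1+\dots+y_k$. Unwanted products appear near other integer combinations of the $y_l$, and we must control where they fall.

**Notation 3.4.** Let $\mathbf 1=(1,\dots,1)\in\mathbb Z^k$. Let $\mathcal V$ be the set of $a\in\mathbb Z^k\setminus\mathbb Z\mathbf 1$ with $\|a\|_1\le J$. For $y\in\mathbb R^k$ and $\eta\in(0,1)$:

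- $I(y,\eta)$ is the open arc with centre $\mathbf 1\cdot y$ and radius $\eta/(2J)$;
- $U_j(y,\eta)$ is the closed $\eta$-neighbourhood in $\mathbb T$ of $\{0\}\cup\{a\cdot y:a\in\mathcal V,\ \|a\|_1\le j\}$;
- $U(y,\eta)=U_J(y,\eta)$, which contains every $U_j(y,\eta)$.

**Lemma 3.5.** *For every $k\ge1$, there is a sequence of pairs $(y^b,\eta_b)$, with $\|y^b\|_\infty<4/k$, $0<\eta_b<1/k$ and $\eta_b\to0$, such that:*

1. *every $\theta\in[0,\pi]$ belongs to $I(y^b,\eta_b)$ for infinitely many $b$;*
2. *every $\theta\in(0,\pi]$ belongs to $U(y^b,\eta_b)$ for only finitely many $b$;*
3. *$m\big(\bigcup_bU(y^b,\eta_b)\big)\le2^{-k}$.*

We can now describe the blocks.

**Lemma 3.6.** *Let $k\ge1$, $y\in\mathbb R^k$, $\eta,\varepsilon\in(0,1)$ and $n_0\ge1$. There are an even real trigonometric polynomial $g$ and an integer $\ell\ge n_0$ such that, with $E=I(y,\eta)$:*

*(i) $\hat g(h)=0$ for $|h|\le\ell$, and $g\ge-\varepsilon$;*

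*(ii) for every $j\ne k$, we have $S^*g^{*j}\le\varepsilon^j$ outside $U_j(y,\eta)$;*

*(iii) $S^*g^{*k}\ge1/\varepsilon$ at every point of $E\setminus U(y,\eta)$ that lies in $[\eta,\pi-\eta]\cup\{\pi\}$.*

*If $0<\alpha<1/(2k)$, we can instead obtain (i)–(iii) for some measurable $E\subset I(y,\eta)$ with $m(E)\ge m(I(y,\eta))/32$, together with:*

*(iv) $|\hat g(h)|\le\varepsilon|h|^{-\alpha}$ for $h\ne0$, and $\ell^{-\alpha}S^*g^{*k}\le\varepsilon$ outside $U(y,\eta)$.*

*Proof (Theorems 2.2 and 2.3).* For $h\ne0$, put $\rho_0(h)=0$ in the case of Theorem 2.2, and $\rho_0(h)=\frac14|h|^{2d-1}$ in the case of Theorem 2.3. The sequence $1/2,\rho_0(1),\rho_0(2),\dots$ is convex and tends to zero. It is therefore the sequence of Fourier coefficients of an even non-negative integrable function ([Zyg02], Chapter V, §1). Adding $1/2$ gives a function $f_0\ge1/2$ with mean $1$ and $\hat f_0(h)=\rho_0(h)$ for $h\ne0$.

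List the pairs given by Lemma 3.5, for all $k\in A$, in a single sequence $(y^b,\eta_b)_{b\ge1}$. Let $k_b$ be the order attached to the $b$-th pair, and write $I_b,U_b$ for its sets. Apply Lemma 3.6 successively with $\varepsilon_b=2^{-b-3}$, taking $n_0$ above the degrees of all previous blocks. For Theorem 2.3, use its second form with $\alpha=1-2d$. This gives blocks $g_b$ and sets $E_b$.

Since $g_b$ has mean zero, (i) gives $\|g_b\|_1\le2\varepsilon_b$. Hence
$$f=f_0+\sum_bg_b$$
is even and integrable, has mean $1$, and is at least $1/4$. Let $(X_t)$ be the standard Gaussian sequence with spectral density $f$. In the case of Theorem 2.3, (iv) gives $\rho(h)\sim\rho_0(h)$.

Fix a transformation $G$ and put $\Psi(t)=\sum_jc_jt^j$, so that $\hat f_G(h)=\Psi(\rho(h))$. The functions $\Psi_j=\Psi^{(j)}/j!$ are non-negative, nondecreasing and convex on $[0,1/2]$. On this interval, $\sum_{j\ge0}2^{-j}\Psi_j(t)=\Psi(t+1/2)\le1$. Therefore
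$$\Psi_j(t)\le2^j,\qquad0\le\Psi_j(t)-c_j\le2^{j+1}t\qquad(0\le t\le1/2).\tag{3.2}$$
The blocks have disjoint spectra, so Taylor's formula gives
$$S_nf_G(\theta)=1+2\sum_{h=1}^n\Psi(\rho_0(h))\cos h\theta+\sum_bS_n\Delta_b(\theta),\tag{3.3}$$
where $\Delta_b$ is the polynomial with mean zero and
$$\hat\Delta_b(h)=\sum_{j\ge1}\Psi_j(\rho_0(h))\,\hat g_b(h)^j\qquad(h\neq0).$$

The first sum in (3.3) converges on $(0,\pi]$ by Dirichlet's test. For $\theta\in(0,\pi]$, the Fourier series of $f_G$ thus converges if $\sum_bS^*\Delta_b(\theta)<\infty$. It diverges unboundedly if $\sup_bS^*\Delta_b(\theta)=\infty$, because the blocks occupy successive ranges of frequencies.

The weights $\Psi_j(\rho_0(h))$ and $\Psi_j(\rho_0(h))-c_j$ are non-negative and nonincreasing in $h\ge1$. Abel summation, (3.2) and (ii) therefore give, outside $U_b$ and with $k=k_b$,
$$S^*\big(\Delta_b-c_kg_b^{*k}\big)\le\sum_{j\ge1}(2\varepsilon_b)^j+2^{k+1}\rho_0(\ell_b)\,S^*g_b^{*k}\le C'\varepsilon_b.\tag{3.4}$$
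Here $C'$ does not depend on $b$. Indeed, the term involving $\rho_0$ vanishes for Theorem 2.2. For Theorem 2.3 it is controlled by (iv), and $A$ is finite.

*Convergence.* Suppose that $\mathcal H(G)\cap A=\emptyset$. By (3.4), the series converges at every $\theta\in(0,\pi]$ that lies in only finitely many $U_b$. If $A$ is finite, this is every $\theta\in(0,\pi]$, by Lemma 3.5(2). If $A$ is infinite, Lemma 3.5(3) and the Borel–Cantelli lemma show that almost every $\theta$ lies in sets $U_b$ of only finitely many orders. Lemma 3.5(2) then gives convergence almost everywhere.

Now suppose, in Theorem 2.2, that $G$ is also a polynomial, of degree $j_0$. Then $\Delta_b=\sum_{j\le j_0}c_jg_b^{*j}$, so $S^*\Delta_b\le\varepsilon_b$ outside $U_{j_0}(y^b,\eta_b)$. This set lies within distance $5j_0/k_b$ of $0$. A given $\theta\in(0,\pi]$ can therefore belong to it for only finitely many orders, and hence for only finitely many $b$. The series converges at $\theta$.

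*Divergence.* Let $k\in\mathcal H(G)\cap A$, and consider only the blocks of order $k$. Fix $\theta\in(0,\pi]$. For all but finitely many of these blocks, $\theta\notin U_b$ and $\theta\in[\eta_b,\pi-\eta_b]\cup\{\pi\}$. If also $\theta\in E_b$, then (iii) and (3.4) give
$$S^*\Delta_b(\theta)\ge c_k/\varepsilon_b-C'\varepsilon_b.$$
The series thus diverges unboundedly whenever $\theta$ lies in infinitely many $E_b$. For Theorem 2.2 we have $E_b=I_b$, and Lemma 3.5(1) concludes.

For Theorem 2.3, let $B$ be the set of $\theta\in[0,\pi]$ lying in no $E_b$ with $b\ge b_0$. Every point of $B$ belongs to arbitrarily short arcs $I_b$ in which $B$ has relative measure at most $31/32$. By Lebesgue's density theorem, $m(B)=0$. Since $b_0$ is arbitrary, almost every $\theta$ lies in infinitely many $E_b$. $\square$

## 4 Discussion and Limits of the Construction

We first show that the range of orders in Theorem 2.3 cannot be enlarged, except possibly at its endpoint.

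**Proposition 4.1.** *Let a standard Gaussian sequence satisfy $\rho(h)=L(h)h^{2d-1}$, with $L$ slowly varying. If $k(1-2d)>1/2$, then $H_k(X_t)$ has a spectral density whose Fourier series converges almost everywhere.*

*Proof.* The sequence $\rho(h)^k$ is square summable, so Carleson's theorem [Car66] applies. $\square$

Suppose that $1/(2-4d)$ is not an integer. Among Gaussian sequences with a spectral density and $\rho(h)\sim ch^{2d-1}$, $c>0$, the possible sets
$$\{k:\ \text{the Fourier series of }f^{*k}\text{ diverges almost everywhere}\}$$
are then exactly the subsets of $\{k:k<1/(2-4d)\}$. For instance, a process with a convergent series and an almost everywhere divergent series for its square exists when $d>3/8$, and does not exist when $d<3/8$.

**Remark.** The frequency zero has to be excluded from the convergence statements. If the series of $f^{*k}$ diverges almost everywhere, Carleson's theorem gives $\sum\rho(h)^{2k}=\infty$. The series of $f^{*j}$ then diverges at zero for every even $j\le2k$.

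When $A$ is infinite, Theorem 2.2 gives convergence at every nonzero frequency only for polynomials. In general, this cannot be extended to all transformations.

**Proposition 4.2.** *Let $A$ be an infinite set of positive integers whose complement contains arbitrarily long runs of consecutive integers. Let $f$ be the spectral density of a standard Gaussian sequence, and suppose that the Fourier series of $f^{*k}$ diverges almost everywhere for every $k\in A$. Then there is a transformation $G$ with $\mathcal H(G)\cap A=\emptyset$ for which the Fourier series of $f_G$ diverges at some point of $(0,\pi]$.*

*Proof.* Suppose not. Every probability sequence $(c_j)_{j\notin A}$ arises in (2.1). The uniform boundedness principle in $\ell^1$ then gives
$$\sup_{j\notin A}S^*f^{*j}(\theta)<\infty\qquad(0<\theta\le\pi).$$
By Baire's theorem, this supremum is at most some $B$ on an interval $I$. Taking Fejér means, we get $f^{*j}\le B$ almost everywhere on $I$, for all $j\notin A$.

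Let $I'$ be the middle third of $I$, let $\eta$ be its length, and fix an integer $R>2\pi/\eta$. Choose $k\in A$ with $k>R$ and $k-1,\dots,k-R\notin A$. Let $(\Sigma_i)$ be the random walk on $\mathbb T$ with step density $f$.

By the pigeonhole principle, $\Sigma_v-\Sigma_u$ is within $\eta$ of zero for some $0\le u<v\le R$. For each fixed pair $(u,v)$, the sum of the other steps of $\Sigma_k$ is independent of $\Sigma_v-\Sigma_u$. Its density $f^{*(k-v+u)}$ is at most $B$ on $I$. A union bound gives
$$\mathbb P(\Sigma_k\in E)\le R^2B\,m(E)\qquad\text{for all Borel }E\subset I'.$$
Hence $f^{*k}$ is bounded on $I'$. By Riemann localization and Carleson's theorem, its Fourier series converges almost everywhere on $I'$, a contradiction. $\square$

Two points are not settled here: the endpoint $k(1-2d)=1/2$, and whether the divergence in Theorem 2.3 can be made to hold at every nonzero frequency.

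## A Appendix: Technical Proofs

### A.1 Preliminaries

We use four classical facts.

**(F1)** There is a real $F\in L^1(\mathbb T)$ with $S^*F=\infty$ at every point ([Kol26]; [Zyg02], Chapter VIII, §4).

**(F2)** We have $\int|S_nF|^{1/2}\,dm\le C\|F\|_1^{1/2}$, with an absolute constant $C$ ([Zyg02], Chapter VII, §6).

**(F3)** A polynomial $F$ of degree at most $D$ satisfies $\|S^*F\|_\infty\le C\log(D+2)\|F\|_\infty$.

**(F4)** Let $\phi$ be real and smooth on $[0,2\pi]$, with $\sum_{i=1}^K|\phi^{(i)}|\ge c>0$ and $\|\phi'\|_{C^K}\le B$. Then
$$\Big|\int_0^{2\pi}e^{i\Lambda\phi(t)}w(t)\,dt\Big|\le C(K,c,B)\,|\Lambda|^{-1/K}\|w\|_{C^1}\qquad(|\Lambda|\ge1).$$
This is van der Corput's lemma ([Ste93], Chapter VIII, §1), applied on boundedly many subintervals.

We also use the following identity, which is checked by comparing coefficients. If $u,u'$ have degree less than $L/2$, then
$$\big(u\cdot v(L\,\cdot)\big)*\big(u'\cdot v'(L\,\cdot)\big)=(u*u')\cdot(v*v')(L\,\cdot).\tag{A.1}$$

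**Lemma A.1.** *For all $k\ge1$ and $B>0$, there are probability polynomials $P_1,\dots,P_k$ such that $Q=P_1*\dots*P_k$ satisfies $S^*Q\ge B$ on $\mathbb T$.*

*Proof.* Normalize the function in (F1) to have $L^1$ norm one. By compactness, the maximum modulus of finitely many of its partial sums exceeds $32B$ everywhere. A Fejér mean of high order is then a real polynomial $F$ with $\|F\|_1\le1$ and $S^*F\ge32B$.

Choose a polynomial $W\ge|F|$ with mean $2$, and an integer $L>2\deg F+\deg W$. Then
$$P_1(\theta)=\tfrac12W(\theta)+\tfrac14F(\theta)(\cos L\theta+\cos2L\theta)$$
is a probability polynomial. For $r\in\{1,2\}$ and $p\le\deg F$,
$$S_{rL+p}P_1(\theta)-S_{rL-p-1}P_1(\theta)=\tfrac14S_pF(\theta)\cos rL\theta.$$
Since $\max(|\cos x|,|\cos2x|)\ge1/2$, we get $S^*P_1\ge2B$. Take for $P_2,\dots,P_k$ Fejér kernels of sufficiently high order. $\square$

### A.2 Proof of Lemma 3.2

We first work on $\mathbb T^{k+1}$ and then return to the circle.

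**The curves.** Put $\nu=k+1$ and $K=4\nu+1$, so that $J=K(k+2)$. Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$. For a small $\epsilon>0$, define
$$\gamma_l(t)=te_l+\epsilon(\sin t,\sin2t,\dots,\sin kt),\qquad\omega(t)=\cos\nu t+\cos2\nu t.$$
The map $\Gamma(t_1,\dots,t_k)=\sum_l\gamma_l(t_l)$ is a diffeomorphism of $\mathbb T^k$, which tends smoothly to the identity as $\epsilon\to0$. It sends Haar measure to a measure with a smooth density $\beta\ge1/2$. Define $\Omega$ on $\mathbb T^k$ by
$$\Omega(\Gamma(t_1,\dots,t_k))=\sum_l\omega(t_l).$$

We need (F4) for two families of phases. Recall that a nonzero trigonometric polynomial of degree at most $2\nu$ has no zero of order greater than $4\nu$.

The first family is
$$\phi_{z,l}(t)=\Omega(z-\gamma_l(t))+\omega(t),\qquad z\in\mathbb T^k.$$
For $\epsilon=0$, this is a constant plus $\omega(z_l-t)+\omega(t)$. Its coefficients at frequencies $\nu$ and $2\nu$ are $(1+e^{-i\nu z_l})/2$ and $(1+e^{-2i\nu z_l})/2$, which never vanish together. By compactness, $\sum_{i=1}^K|\phi_{z,l}^{(i)}(t)|$ has a positive lower bound, uniform in $z$ and $t$. This persists for small $\epsilon>0$. We fix such an $\epsilon$, depending only on $k$.

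The second family is $\xi\cdot\gamma_l(t)+s\,\omega(t)$, for $(\xi,s)$ in the unit sphere of $\mathbb R^{k+1}$. Its derivative
$$\xi_l+\epsilon\sum_{j=1}^kj\xi_j\cos jt+s\,\omega'(t)$$
is a nonzero trigonometric polynomial of degree at most $2\nu$. So (F4) applies uniformly to this family too.

**The measures.** Take $P_l$ and $Q$ from Lemma A.1, with $B=2M+2$. Let $q$ be a large integer and put $\lambda=\sqrt q$. Let $\mu_l$ be the law on $\mathbb T^k\times\mathbb T$ of
$$\big(\gamma_l(t),\ \lambda\omega(t)+v\big),$$
where $t$ is uniform and $v$ is independent with density $P_l$. By (F4) for the second family, $|\hat\mu_l(\xi,r)|\le C|(\xi,r)|^{-1/K}$ for $(\xi,r)\ne0$. Hence
$$\sum_{(\xi,r)\in\mathbb Z^{k+1}}|\hat\mu_l(\xi,r)|^J\le C,\tag{A.2}$$
with $C$ depending only on $k$.

The measure $\mu=\mu_1*\dots*\mu_k$ has density
$$\beta(z)\,Q(u-\lambda\Omega(z)),\qquad(z,u)\in\mathbb T^k\times\mathbb T.\tag{A.3}$$
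Consequently, $\mu*\mu_l$ has density
$$\sum_r\hat Q(r)\hat P_l(r)e^{iru}\int\beta(z-\gamma_l(t))\,e^{-ir\lambda\phi_{z,l}(t)}\,dm(t).\tag{A.4}$$
The term $r=0$ is an average of translates of $\beta$, so the moduli of its Fourier coefficients sum to at most $\sum_\xi|\hat\beta(\xi)|$. By (F4) for the first family, the finitely many other terms are uniformly $O_M(\lambda^{-1/K})$.

**Return to the circle.** Convolve $\mu_l$ with the Fejér kernel of degree $q$ in each variable $z_1,\dots,z_k$. The result is a non-negative trigonometric polynomial $\Phi_l$ on $\mathbb T^{k+1}$. With $N=2q+1$, put
$$\varphi_l(\theta)=\Phi_l(\theta,N\theta,\dots,N^k\theta).$$
The map $(\xi,r)\mapsto\sum_j\xi_jN^{j-1}+rN^k$ is injective on $\{-q,\dots,q\}^k\times\mathbb Z$. The substitution therefore preserves coefficients and commutes with convolution. In particular, $\varphi_l$ is a probability polynomial, and (A.2) gives the second bound in (3.1).

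The degrees are $O_M(q^k)$, so (A.4) and (F3) give
$$\|S^*(\Pi*\varphi_l)\|_\infty\le\sum_\xi|\hat\beta(\xi)|+O_M\big(q^{-1/(2K)}\log q\big).$$
For large $q$, this proves the first bound in (3.1).

Finally, the partial sum of order $n=pN^k+(N^k-1)/2$ retains exactly the frequencies with $|r|\le p$. By (A.3), $S_n\Pi$ is obtained from
$$\beta(z)\,S_pQ(u-\lambda\Omega(z))$$
by $k$ Fejér smoothings in $z$, followed by the substitution. This function has Lipschitz constant $O_M(\sqrt q)$. The Fejér kernel has first absolute moment $O(q^{-1}\log q)$, so the smoothings change the function by $O_M(q^{-1/2}\log q)$. Since $\beta\ge1/2$ and $S^*Q\ge2M+2$, we obtain $S^*\Pi\ge M$ everywhere for large $q$. $\square$

### A.3 Proof of Lemma 3.3

Fix a non-negative Schwartz function $\phi$ on $\mathbb R$, positive on $[-1,1]$, whose transform $\hat\phi(\xi)=\frac1{2\pi}\int\phi(v)e^{-i\xi v}\,dv$ is supported in $(-1/2,1/2)$ and equals $1$ at zero. Define $\Phi$ by $\hat\Phi=\hat\phi^k$. It is again a non-negative Schwartz function, and $c=\min_{[-1,1]}\Phi>0$.

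Take $P_l$ and $Q$ from Lemma A.1, with a value $B=B(k,M)$ specified below. Put $N=T^k$ and
$$\kappa_l(\theta)=P_l(N\theta)\,N\sum_{n\in\mathbb Z}\phi(N(\theta+2\pi n)),\qquad V(\theta)=\sum_{n\in\mathbb Z}\Phi(N(\theta+2\pi n)).$$
By Poisson summation and (A.1), the $\kappa_l$ are probability polynomials of degree $O_M(N)$, and
$$\kappa(\theta):=(\kappa_1*\dots*\kappa_k)(\theta)=NV(\theta)Q(N\theta).$$
Let $Y_{l,t}$, for $l\le k$ and $t\le T$, be independent and uniform on $\mathbb T$. Define
$$\alpha_l=\frac1T\sum_t\delta_{Y_{l,t}},\qquad\varphi_l=\alpha_l*\kappa_l.$$
For large $T$, the degrees are at most $T^{k+\sigma}$. We show that the remaining upper bounds hold with probability tending to one, and that the lower bound holds with probability at least $1/16$.

**Coefficients.** By Hoeffding's inequality and a union bound, with probability tending to one we have $|\hat\varphi_l(h)|\le T^{-1/2}\log T$ for all $l$ and all $h\ne0$. As $J>2k$, this also gives $\sum_h|\hat\varphi_l(h)|^J\le2$ for large $T$.

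**Uniform bounds.** Let $F$ be a real polynomial of degree $O_M(N)$ with mean zero and $\|F\|_1\le2$. Put $H=\|F\|_\infty$. Let $\alpha$ be the empirical measure of $T$ or $T/2$ independent uniform points.

At each point, $\alpha*F$ is an average of independent centered variables bounded by $H$, with variance at most $2H$. Its sup norm is at most twice its maximum on a fixed grid of $O_M(N)$ points. Bernstein's inequality therefore yields
$$\mathbb E\|\alpha*F\|_\infty\le C_M\log T\,\big(H/T+\sqrt{H/T}\big).\tag{A.5}$$
The polynomial $\alpha*F$ satisfies the same hypotheses as $F$, and the right side is concave in $H$. We may thus iterate (A.5) with independent empirical measures. Starting from $H=O_M(T^k)$, the expected sup norm is at most $T^{o(1)}$ after $k$ steps, and at most $T^{-1/2+o(1)}$ after $k+1$ steps.

Taking $F=\kappa-1$ gives $\mathbb E\|\Pi-1\|_\infty\le T^{o(1)}$. To handle a repeated factor, write
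$$\alpha_l*\alpha_l=\frac1T\,\alpha'+\Big(1-\frac1T\Big)\operatorname*{Ave}_{S}\ \alpha_S*\alpha_{S^c}.$$
Here $\alpha'$ is the empirical measure of the independent uniform points $2Y_{l,t}$. The average runs over the subsets $S\subset\{1,\dots,T\}$ of size $T/2$, and $\alpha_S$ is the empirical measure of $(Y_{l,t})_{t\in S}$.

Convolve this identity with the other $k-1$ measures and with $F=\kappa*\kappa_l-1$. The first term involves $k$ independent steps and a factor $1/T$. Each term of the average involves $k+1$ independent steps. Hence
$$\mathbb E\|\Pi*\varphi_l-1\|_\infty\le T^{-1/2+o(1)}.$$
Markov's inequality and (F3) now give $\|S^*\Pi\|_\infty\le T^\sigma$ and $\|S^*(\Pi*\varphi_l)\|_\infty\le2$, with probability tending to one.

**Large partial sums.** For $\mathbf t\in\{1,\dots,T\}^k$, put $Y_{\mathbf t}=\sum_lY_{l,t_l}$. These $N$ variables are uniform and pairwise independent. For $n=(p+\frac12)N$,
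$$S_n\Pi(\theta)=\sum_{\mathbf t}V(\theta-Y_{\mathbf t})\,S_pQ\big(N(\theta-Y_{\mathbf t})\big).\tag{A.6}$$
By (F2) and the decay of $\Phi$,
$$\int|V(x)S_pQ(Nx)|^{1/2}\,dm(x)\le\frac1{2\pi N}\int_{\mathbb R}\Phi(v)^{1/2}|S_pQ(v)|^{1/2}\,dv\le\frac{C_1}N,\tag{A.7}$$
where $C_1$ depends only on $k$.

Fix $\theta$ and $\mathbf t$. With probability $1/(\pi N)$, the point $Y_{\mathbf t}$ lies within $1/N$ of $\theta$. Condition on such a value, and choose $p$ so that the term $\mathbf t$ in (A.6) has modulus at least $cB$. Pairwise independence gives two bounds.

- With conditional probability at most $1/\pi$, another $Y_{\mathbf t'}$ lies within $1/N$ of $\theta$.
- With conditional probability at most $1/4$, the sum of the other terms exceeds $16C_1^2$ in modulus. This follows from (A.7), subadditivity of the square root and Markov's inequality.

Consider the event that $Y_{\mathbf t}$ is within $1/N$ of $\theta$ and neither exception occurs. These events are disjoint for different $\mathbf t$, so their union has probability at least $\frac1\pi(\frac34-\frac1\pi)>\frac18$. With $B=(M+16C_1^2)/c$, we obtain $\mathbb P(S^*\Pi(\theta)\ge M)\ge1/8$ for every $\theta$.

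By Fubini's theorem, $m\{S^*\Pi\ge M\}$ has expectation at least $1/8$. It is therefore at least $1/16$ with probability at least $1/16$. $\square$

### A.4 Proof of Lemma 3.5

Call $O\subset\mathbb R^k$ *full* if $\mathbf 1\cdot O\supset[0,\pi]$. The open cube $O_0=(-4/k,4/k)^k$ is full.

Let $O$ be bounded, open and full, and let $a\in\mathcal V$. Since $a$ is not proportional to $\mathbf 1$, there is a vector $v$ with $a\cdot v=0$ and $\mathbf 1\cdot v=1$. By compactness of $[0,\pi]$, finitely many closed segments in $O$, all parallel to $v$, have a full union. The image of this union under $y\mapsto a\cdot y$ is finite. A small neighbourhood of the union is therefore an open full set $O'$ with $\overline{O'}\subset O$ and with $a\cdot\overline{O'}$ of arbitrarily small measure.

Repeat this step, using each $a\in\mathcal V$ infinitely often, with measures tending to zero. The intersection of the closures is a compact full set $\mathcal K\subset O_0$, and
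$$Z=\bigcup_{a\in\mathcal V}a\cdot\mathcal K\pmod{2\pi}$$
is compact and null. For $k=1$, the set $\mathcal V$ is empty, and we take $\mathcal K=[0,\pi]$ and $Z=\emptyset$.

Choose $r_s\downarrow0$ with $r_1<1/k$, so that the $2r_1$-neighbourhood of $Z\cup\{0\}$ has measure at most $2^{-k}$. Fix $s$ and $x\in[0,\pi]$. On the hyperplane $\mathbf 1\cdot y=x$, each form $a\cdot y$ with $a\in\mathcal V$ is nonconstant, so it avoids $Z$ at almost every point. We can therefore choose $y\in O_0$ on this hyperplane, within sup-distance $r_s/J$ of $\mathcal K$, with $a\cdot y\notin Z$ for all $a\in\mathcal V$. Choose $\eta<r_s$ so small that the closed $\eta$-neighbourhoods of these points miss $Z$.

For each $s$, keep finitely many of these pairs whose arcs $I(y,\eta)$ cover $[0,\pi]$. List them in order of increasing $s$. Property (1) is immediate. At stage $s$, the sets $U(y,\eta)$ lie in the $2r_s$-neighbourhood of $Z\cup\{0\}$. This proves (3), and it proves (2) for $\theta\notin Z$.

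A nonzero $\theta\in Z$ can belong to $U(y,\eta)$ only through the arc $[-\eta,\eta]$. This happens finitely often, which completes the proof of (2). $\square$

### A.5 Proof of Lemma 3.6

Let $\chi$ be a smooth even probability density on $\mathbb T$ that is positive exactly on $(-\eta/J,\eta/J)$. Put
$$R=\sum_s|\hat\chi(s)|,\qquad c=\min_{|t|\le\eta/(2J)}\chi^{*k}(t)>0.$$
We have $\chi^{*j}\le R$ for all $j$, and $\chi^{*j}$ is supported in $[-\eta,\eta]$ for $j\le J$.

Let $C\ge2$ be the constant of Lemma 3.2. Since it does not depend on $M$, we may choose the parameters in the following order:

1. $\delta>0$ such that $2k^2(C+4)R\,\delta\le\varepsilon$;
2. $M$ such that $c\,\delta^k(M-1)\ge1+1/\varepsilon$;
3. the polynomials $\varphi_l$ of Lemma 3.2, of degree at most $D$, say;
4. an integer $\ell\ge n_0$ such that
$$2D\sum_{|s|>\ell}|\hat\chi(s)|\le1.\tag{A.8}$$

Put $L=2\ell+1$ and
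$$g(\theta)=\delta\sum_{l=1}^k\sum_{\tau=\pm1}S_\ell\chi(\theta-\tau y_l)\,\big(\varphi_l(\tau L\theta)-1\big).$$
This polynomial is real and even. Its coefficients vanish for $|h|\le\ell$, and the others are
$$\hat g(rL+s)=2\delta\,\hat\chi(s)\sum_l\operatorname{Re}\big(e^{-isy_l}\hat\varphi_l(r)\big),\qquad r\ne0,\ |s|\le\ell.\tag{A.9}$$
By (A.8), replacing $S_\ell\chi$ by $\chi$ changes each of the $2k$ summands by at most $1$. Hence $g\ge-2k\delta(R+1)\ge-\varepsilon$, which proves (i).

**Expansion of the powers.** A *word* of length $j$ is a sequence $w=((l_1,\tau_1),\dots,(l_j,\tau_j))$. Put $a(w)=\sum_i\tau_ie_{l_i}$, and let $\varphi_w$ be the convolution of the functions $\varphi_{l_i}(\tau_i\,\cdot)$. There are $(2k)^j$ words. We claim that, with $p=\lfloor n/L\rfloor$,
$$\Big|S_ng^{*j}(\theta)-\delta^j\sum_w\chi^{*j}\big(\theta-a(w)\cdot y\big)\big(S_p\varphi_w(L\theta)-1\big)\Big|\le3R(2k\delta)^j.\tag{A.10}$$

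For $n=pL+\ell$, identity (A.1) gives an exact formula of this form, with $S_\ell\chi^{*j}$ in place of $\chi^{*j}$. By (A.8), removing this truncation costs at most $(2k\delta)^j$. For any other $n$ with the same $p$, the partial sum differs by terms belonging to a single value of $|r|$. By (A.9), these contribute at most $2R(2k\delta)^j$. This proves (A.10).

**Proof of (ii).** For $j>J$, (A.9) and (3.1) give
$$\sum_h|\hat g(h)|^j\le kCR(2k\delta)^j\le\varepsilon^j.$$

Let $j\le J$ and $\theta\notin U_j(y,\eta)$. A word can then contribute to the sum in (A.10) only if $a(w)=s\mathbf 1$ for some integer $s\ne0$. There is no such word when $j<k$.

If $j>k$ and $s>0$, the word contains every letter $(l,+1)$, and it has $(j+sk)/2>k$ positive letters in all. Hence $\varphi_w$ is the convolution of some $\Pi*\varphi_l$ with a probability measure, and (3.1) gives $S^*\varphi_w\le C$. The case $s<0$ follows by reflection. For $j\ne k$, we conclude that
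$$S^*g^{*j}(\theta)\le(C+4)R(2k\delta)^j\le\varepsilon^j.$$

**Proof of (iii).** Let $j=k$ and $\theta\notin U(y,\eta)$, and put $x=\mathbf 1\cdot y$. The contributing words have $a(w)=\pm\mathbf 1$. Up to an error of at most $1$, $S_ng^{*k}(\theta)$ equals
$$k!\,\delta^k\Big[\chi^{*k}(\theta-x)\big(S_p\Pi(L\theta)-1\big)+\chi^{*k}(\theta+x)\big(S_p\Pi(-L\theta)-1\big)\Big].\tag{A.11}$$
Suppose that $\theta\in I(y,\eta)$. If $\eta\le\theta\le\pi-\eta$, then $\theta+x$ is at distance greater than $\eta$ from $0$ in $\mathbb T$, so the second term vanishes. If $\theta=\pi$, the two terms are equal. In both cases,
$$S^*g^{*k}(\theta)\ge c\,\delta^k\big(S^*\Pi(L\theta)-1\big)-1.$$
This is at least $1/\varepsilon$ whenever $S^*\Pi(L\theta)\ge M$, which proves (iii).

**The second form.** Keep $\delta$ and $M$, and choose $\sigma>0$ with
$$\alpha(k+\sigma)+3\sigma<1/2.\tag{A.12}$$
Take the $\varphi_l$ from Lemma 3.3, so that $D\le T^{k+\sigma}$, and put $\ell=\lceil T^{2\sigma/\alpha}\rceil$. Since $\hat\chi$ decays faster than every power, (A.8) holds for large $T$, and so does $\ell\ge n_0$. The preceding arguments give (i)–(iii) with
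$$E=\{\theta\in I(y,\eta):S^*\Pi(L\theta)\ge M\}.$$
The condition defining $E$ has period $2\pi/L$ and holds on at least $1/16$ of each period. Thus $m(E)\ge m(I(y,\eta))/32$ for large $T$.

The degree of $g$ is $O(T^{k+\sigma+2\sigma/\alpha})$. By (A.9) and (A.12),
$$\sup_h|h|^\alpha|\hat g(h)|=O\big(T^{\alpha(k+\sigma)+3\sigma-1/2}\big)\longrightarrow0.$$
Outside $U(y,\eta)$, (A.11) gives $S^*g^{*k}=O(T^\sigma)$, while $\ell^{-\alpha}\le T^{-2\sigma}$. Both parts of (iv) therefore hold for large $T$. $\square$
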